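\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Pb}{P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Worst-case growth of the variance of an asymmetric loss\\ in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For a scalar prediction with a symmetric unimodal error, the correction that minimizes the expected asymmetric linear loss is known not to increase the variance of the loss.
We consider $n \geq 2$ predictions, a convex positively homogeneous loss, and an error with finite variance whose density is even and non-increasing along rays.
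For every such error, the correction increases the variance of some loss.
The factor of increase is at most $(n+1)^{2}$, and this bound is asymptotically sharp.
For a Gaussian error, the worst factor over all losses is $(1 + o(1))\, n / (2 \log n)$, and no symmetric log-concave error has a worst factor of smaller order.
We also determine the order for independent identically distributed generalized Gaussian errors in the log-concave range.
\end{abstract}

\section{Introduction}
Let $\hat{y} \in \RR^{n}$ be a joint prediction of $n$ quantities, and let $y \in \RR^{n}$ be the vector that is later observed.
We work throughout under two assumptions:
\begin{enumerate}
\item[(I)]
The error $\hat{y} - y$ is a random vector $Z$ with $\Ex[|Z|^{2}] < \infty$.
It has a density $f$ such that $f(-z) = f(z)$ and $f(s z) \geq f(t z)$ for $z \in \RR^{n}$ and $0 \leq s \leq t$.
\item[(II)]
An error $z$ costs $L(z)$, where $L \colon \RR^{n} \to \RR$ is convex, $L(t z) = t L(z)$ for $t \geq 0$, and $L(z) > 0$ for $z \neq 0$.
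\end{enumerate}
An \emph{optimal correction} is a vector
$$
C \in \arg\min_{c \in \RR^{n}} \Ex[L(Z + c)].
$$
For $n = 1$, assumption~(II) means that $L(z) = \max\{k_{1} z, - k_{2} z\}$ with $k_{1}, k_{2} > 0$, and Yamaguchi, Yamaguchi and Hori~\cite{YYH} proved that
\begin{align}\label{eq:YYH}
\Va[L(Z + C)] \leq \Va[L(Z)].
\end{align}
To measure how much of \eqref{eq:YYH} survives in higher dimensions, we put
$$
R(Z) := \sup_{L, C} \frac{\Va[L(Z + C)]}{\Va[L(Z)]},
$$
where $L$ runs over the losses in (II) and $C$ over their optimal corrections.
Thus $R(Z) = 1$ when $n = 1$.
From now on, $n \geq 2$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only positive absolute constants.

\begin{thm}\label{thm:general}
For every $Z$ satisfying {\rm (I)}, we have
$$
1 < R(Z) \leq (n + 1)^{2}.
$$
In fact, for every such $Z$ and every $\lambda > 0$, some loss satisfying {\rm (II)} has
\begin{align}\label{eq:meansd}
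\Ex[L(Z + C)] + \lambda \sqrt{\Va[L(Z + C)]} > \Ex[L(Z)] + \lambda \sqrt{\Va[L(Z)]}.
\end{align}
Moreover, as $n \to \infty$, the supremum over all $Z$ satisfying {\rm (I)} obeys
$$
n^{2} - 3 n \log n - O(n) \leq \sup_{Z} R(Z) \leq n^{2} - n \log n + O(n).
$$
\end{thm}

Every even log-concave density satisfies (I).
In high dimensions, \eqref{eq:YYH} fails by a large factor for all of them.

\begin{thm}\label{thm:logconcave}
If $Z$ has an even log-concave density, then
$$
R(Z) \gtrsim \frac{n}{\log n}.
$$
If $Z$ is uniform on $[-1, 1]^{n}$, then $R(Z) > n^{2} / 12$.
\end{thm}

So the cube has the largest possible order among these errors.
The next theorem shows that the Gaussian distribution has the smallest.

\begin{thm}\label{thm:gauss}
If $Z$ is Gaussian with mean zero and any invertible covariance matrix, then
$$
R(Z) = (1 + o(1)) \frac{n}{2 \log n} \qquad (n \to \infty).
$$
\end{thm}

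The generalized Gaussian distributions interpolate between these two orders.

\begin{thm}\label{thm:gg}
Let $0 < a \leq 1$, and let the coordinates of $Z$ be independent with the density $\exp(- |t|^{1/a}) / (2 a \Gamma(a))$.
Then, uniformly in $a$ and $n$,
$$
R(Z) \asymp \frac{n^{2}}{(1 + a n) (\log n)^{\min\{2 a, 1\}}}.
$$
\end{thm}

These orders do not require strongly asymmetric costs.
For $0 < \ep \leq 1$, define $R_{\ep}(Z)$ in the same way as $R(Z)$, but using only losses with $L(z) \leq (1 + \ep) L(-z)$ for all $z$.

\begin{thm}\label{thm:near}
If $Z$ has an even log-concave density, then $R_{\ep}(Z) \gtrsim \ep^{2} n / \log n$.
If $Z$ is uniform on $[-1, 1]^{n}$ or is as in Theorem~$\ref{thm:gg}$, then $R_{\ep}(Z) \gtrsim \ep^{2} R(Z)$.
\end{thm}

The lower bounds in Theorems~\ref{thm:logconcave}--\ref{thm:near} come from one lemma.
We write $z = (z', z_{n})$ with $z' \in \RR^{n-1}$.

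\begin{lem}\label{lem:key}
Assume {\rm (I)}.
Let $N$ be a norm and $M$ a seminorm on $\RR^{n-1}$ with $M \leq N$.
Then, for $0 < \ep \leq 1$,
$$
R(Z) \geq \frac{\Va[M(Z')]}{\Va[N(Z')]}, \qquad
R_{\ep}(Z) \geq \left( \frac{\ep}{111} \right)^{2} \frac{\Va[M(Z')]}{\Va[N(Z')]}.
$$
\end{lem}

The last coordinate serves as a switch.
In the construction for the first inequality, the loss is close to $N(Z')$ before the correction and close to $M(Z')$ after it.
The former is larger, but it can be much more concentrated.
All the losses that we construct have a unique optimal correction.
Except in the proof of \eqref{eq:meansd}, they have the form of a norm minus a linear function, as does every loss in dimension one.
We do not treat the heavy-tailed range $a > 1$, and we do not determine the best coefficient of $n^{2}$ for log-concave errors, which lies between $1/12$ and $1$.

Inequality~\eqref{eq:YYH} was first proved by Yamaguchi, Yamaguchi and Nishii~\cite{YYN} for generalized Gaussian errors, and was extended in \cite{YYH} to all scalar errors satisfying (I).
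We know of no earlier estimate of $R(Z)$ for $n \geq 2$.
The closest work in high dimensions is that of Paouris and Valettas~\cite{PV} on the variance of a norm, in which no correction appears.
Our inequality~\eqref{eq:radial} is the polar-coordinate argument of their Lemma~4.1.
That lemma and their Proposition~4.3 already imply that a norm with Lipschitz constant $1$ has Gaussian variance $\gtrsim (\log n) / n$.
We need this estimate for asymmetric losses, with its sharp constant, and an analogue for other distributions.
Moving a minimizer by adding a linear function to a norm is the idea behind the geometric quantiles of Chaudhuri~\cite{Ch}.
The improved Gaussian Poincar\'e inequality used for Theorem~\ref{thm:gauss} is well known; see, e.g., \cite{CFM}.
The first assertions of Theorems~\ref{thm:logconcave} and \ref{thm:near}, and only these, use the recent thin-shell theorem of Klartag and Lehec~\cite{KL}.

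The motivation in \cite{YYH} is the purchase of electricity on the basis of a forecast.
Assumption~(II) arises when electricity is bought for $n$ periods or areas, and the mismatch is settled by the cheapest combination of balancing actions with positive unit prices $q$:
$$
L(z) = \min\{ \ip{q}{x} : B x = z, \ x \geq 0 \}.
$$
Here the columns of the matrix $B$ describe the actions and are assumed to span $\RR^{n}$ positively.
If the errors are independent and each is settled separately, then \eqref{eq:YYH} holds by addition.
Theorems~\ref{thm:gauss} and \ref{thm:gg} show that independence does not suffice once the loss couples the coordinates.

\section{Proof of results}
We write $|z|$ for the Euclidean norm, $|z|_{p}$ for the $\ell_{p}$ norm, and $e_{i}$ for the $i$th unit vector.
Also, $x_{+} := \max\{x, 0\}$, and $\|X\|_{s} := \Ex[|X|^{s}]^{1/s}$ for a random variable $X$.
Both $R(Z)$ and $R_{\ep}(Z)$ are invariant under invertible linear maps of $Z$.
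Both are at least $1$, because $C = 0$ is optimal for a norm.

Call $H \colon \RR^{n} \to \RR$ \emph{sublinear} if it is convex and positively homogeneous.
Such a function is subadditive and Lipschitz, and each subgradient $\xi$ at a point $x$ satisfies
\begin{align}\label{eq:subgrad}
\ip{\xi}{x} = H(x), \qquad \ip{\xi}{z} \leq H(z) \quad (z \in \RR^{n}).
\end{align}
Since $H$ is differentiable almost everywhere and $Z$ has a density, the convex function $c \mapsto \Ex[H(Z + c)]$ is differentiable, and hence $C^{1}$, with gradient $\Ex[\nabla H(Z + c)]$.
By Jensen's inequality, $\Ex[L(Z + c)] \geq L(c)$.
Therefore optimal corrections exist, and they are the solutions of
\begin{align}\label{eq:foc}
\Ex[\nabla L(Z + C)] = 0.
\end{align}

Suppose that $Z = \rho W$ in distribution, where $\rho > 0$ is a random scalar independent of $W$.
Then $\Va[\rho H(W)] \geq \Va[\Ex[\rho H(W) \mid \rho]]$, that is,
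\begin{align}\label{eq:radial}
\Va[H(Z)] \geq \frac{\Va[\rho]}{\Ex[\rho]^{2}} \Ex[H(Z)]^{2}.
\end{align}
A random vector whose density is non-increasing along rays can be written as $Z = T W$, where $T$ is independent of $W$ and has the density $n t^{n-1}$ on $[0, 1]$; see \cite{OS}.
Since $\Ex[T] = n/(n+1)$ and $\Ex[T^{2}] = n/(n+2)$, inequality~\eqref{eq:radial} gives
\begin{align}\label{eq:star}
\Ex[H(Z)]^{2} \leq n (n + 2) \Va[H(Z)].
\end{align}
This also holds for $n = 1$.

For a sublinear $H$ and $c \in \RR^{n}$, put
$$
H^{c}(z) := H(z) - \ip{\Ex[\nabla H(Z + c)]}{z}.
$$
The next lemma allows us to prescribe the optimal correction.

\begin{lem}\label{lem:tilt}
Let $J(z) := |z|$.
For every $\eta > 0$, the loss $H^{c} + \eta J^{c}$ satisfies {\rm (II)}, and $c$ is its only optimal correction.
If $\Va[H^{c}(Z)] > 0$, then
$$
R(Z) \geq \frac{\Va[H^{c}(Z + c)]}{\Va[H^{c}(Z)]}.
$$
The same bound holds for $R_{\ep}(Z)$ if, in addition, $H$ is a norm and $|H^{c} - H| \leq \frac{\ep}{4} H$.
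\end{lem}

\begin{proof}
By \eqref{eq:subgrad}, we have $H^{c} \geq 0$.
The unit vector $\nabla J(Z + c)$ is not almost surely constant, so its mean has length less than $1$, and $J^{c}(z) > 0$ for $z \neq 0$.
This gives (II), and \eqref{eq:foc} holds at $c$ by construction.
Since $Z$ gives no mass to any line, the function $x \mapsto \Ex[|Z + x|]$ is strictly convex, which gives uniqueness.
Letting $\eta \to 0$, we get the bound on $R(Z)$.
Under the additional hypothesis, $H^{c}(z) / H^{c}(-z) \leq (4 + \ep) / (4 - \ep) < 1 + \ep$ on the unit sphere.
Hence $H^{c} + \eta J^{c}$ is admissible for $R_{\ep}(Z)$ when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thm:general}$]
\emph{Upper bounds.}
Let $X := L(Z)$, $Y := L(Z + C)$, $m := \Ex[X]$, $b := L(C)$ and $\tau := (n + 1)^{-1/n}$.
We first show that
\begin{align}\label{eq:b}
b \leq \tau m.
\end{align}
Fix a subgradient $\xi$ of $L$ at $C$.
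For $w \in \RR^{n}$, the function $\varphi(t) := L(t w + C)$ is convex on $[0, \infty)$, with $\varphi(0) = b$ and with slopes between $\ip{\xi}{w}$ and $L(w)$.
Its second derivative is therefore a measure $\nu_{w}$ on $(0, \infty)$ of mass at most $L(w) - \ip{\xi}{w}$.
If $t > 0$ and $L$ is differentiable at $t w + C$, then \eqref{eq:subgrad} and integration by parts give
$$
\ip{\nabla L(t w + C)}{C} = \varphi(t) - t \varphi'(t) = b - \int_{(0, t]} s \, d\nu_{w}(s).
$$
Substitute $(t, w) = (T, W)$ and take expectations.
The left-hand side has mean zero by \eqref{eq:foc}.
The maximum of $s (1 - s^{n})$ on $[0, 1]$ is $\tau \Ex[T]$, and $\Ex[W] = 0$.
Thus
$$
b = \Ex\left[ \int_{(0, 1)} s (1 - s^{n}) \, d\nu_{W}(s) \right] \leq \tau \Ex[T] \Ex[L(W) - \ip{\xi}{W}] = \tau m,
$$
which is \eqref{eq:b}.

By subadditivity, $0 \leq Y \leq X + b$.
With $\mu := \Ex[Y]$, we obtain
\begin{align*}
\Va[Y] \leq \Ex[Y (X + b)] - \mu^{2}
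&= \Cov(X, Y) + \mu (m + b - \mu) \\
&\leq \sqrt{\Va[X] \Va[Y]} + \frac{(m + b)^{2}}{4}.
\end{align*}
By \eqref{eq:star} and \eqref{eq:b}, the number $\omega := \sqrt{\Va[Y] / \Va[X]}$ satisfies
\begin{align}\label{eq:omega}
\omega^{2} - \omega \leq n (n + 2) \left( \frac{1 + \tau}{2} \right)^{2}.
\end{align}
Since $\log(n + 1) \geq 1$, we have $\tau^{-2} \geq 1 + 2/n$, and so $(1 + \tau)^{2} / 4 \leq (1 + \tau^{2}) / 2 \leq (n + 1) / (n + 2)$.
Hence $\omega^{2} - \omega \leq n (n + 1)$, which means $\omega \leq n + 1$.
Inserting this and $\tau = 1 - (\log n)/n + O(1/n)$ into \eqref{eq:omega} gives $\omega^{2} \leq n^{2} - n \log n + O(n)$.

\emph{Sharpness.}
Let $Z$ be uniform on the double cone $\{ z : |z_{i}| \leq |z_{1}| \leq 1 \text{ for all } i \}$.
Then (I) holds, and $|Z_{1}|$ has the distribution of $T$.
Take $H(z) = |z_{1}|$ and $c = x e_{1}$, where $x := u^{1/n}$ and $u := n^{-3/2}$.
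Since $\Ex[\sgn(Z_{1} + x)] = \Pb(T < x) = u$, we have $H^{c}(z) = |z_{1}| - u z_{1}$.
Thus
$$
\Va[H^{c}(Z)] = \Va[T] + u^{2} \Ex[T^{2}] \leq n^{-2} + n^{-3}.
$$
On the other hand, $\sgn(Z_{1})$ has mean $0$ and variance $1$, so
\begin{align*}
\sqrt{\Va[H^{c}(Z + c)]} \geq \Ex[\sgn(Z_{1}) H^{c}(Z + c)]
&= \Ex[\min\{T, x\}] - u \Ex[T] \\
&= x - \frac{u (x + n)}{n + 1} \geq x - u.
\end{align*}
Since $x^{2} \geq 1 - (3 \log n)/n$, Lemma~\ref{lem:tilt} gives $R(Z) \geq n^{2} - 3 n \log n - O(n)$.

\emph{Failure for every $Z$.}
It remains to prove \eqref{eq:meansd}, which implies $R(Z) > 1$.
Let $U := (Z_{1}, Z_{2})$.
As $U$ has a density, $m_{0} := \min_{|\theta| = 1} \Ex[|\ip{\theta}{U}|]$ is positive.
Choose an integer $k \geq 4$ such that $\delta := \tan(\pi / k)$ satisfies $2 \delta \Ex[|U|] < m_{0}$, and divide the plane into $k$ congruent sectors.
At least one sector $D$ has
$$
\alpha := \Pb(U \in D) > 0, \qquad \Ex[\, |U| \mid U \in D \,] \leq \Ex[|U|].
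$$
After a rotation, $D = \{ |z_{1}| < \delta z_{2} \}$.
Let $H(z) := \max\{ |z_{1}|, \delta z_{2} \}$ and $G := H^{0}$.
Then
$$
G(z) = H(z) - u_{1} z_{1} - \delta \alpha z_{2}
$$
for some $u_{1} \in [-1, 1]$.
We have $\Ex[G(Z)] = \Ex[H(Z)] \geq m_{0}$, whereas $G(Z) \leq 2 \delta |U|$ when $U \in D$.
Since $\partial_{2} G(Z) = \delta (\mathbf{1}_{D}(U) - \alpha)$ almost surely, it follows that
$$
\beta := - \Cov(G(Z), \partial_{2} G(Z)) = \delta \alpha \left( \Ex[G(Z)] - \Ex[G(Z) \mid U \in D] \right) > 0.
$$
Now let $c = - t e_{2}$ and $t \downarrow 0$.
Then $\Ex[\nabla G(Z + c)] \to \Ex[\nabla G(Z)] = 0$.
By dominated convergence, we have in $L^{2}$
$$
G^{c}(Z) \to G(Z), \qquad \frac{G^{c}(Z + c) - G^{c}(Z)}{t} \to - \partial_{2} G(Z).
$$
Consequently,
$$
\Ex[G^{c}(Z + c)] - \Ex[G^{c}(Z)] = o(t), \qquad \Va[G^{c}(Z + c)] - \Va[G^{c}(Z)] = 2 \beta t + o(t).
$$
Both variances tend to $\Va[G(Z)]$, which is positive by \eqref{eq:star}.
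So \eqref{eq:meansd} holds with $(G^{c}, c)$ in place of $(L, C)$ when $t$ is small.
It then holds for the loss $G^{c} + \eta J^{c}$ of Lemma~\ref{lem:tilt} when $\eta$ is small.
\end{proof}

We now derive Theorems~\ref{thm:logconcave}--\ref{thm:near} from Lemma~\ref{lem:key}, whose proof comes last.
Let $Q(Z)$ be the supremum of $\Va[M(Z')] / \Va[N(Z')]$ over the pairs $M \leq N$ in that lemma.
Then
$$
1 \leq Q(Z) \leq R(Z) \leq (n + 1)^{2}.
$$
Hence, in estimates up to absolute constants, we may assume that $n$ exceeds any given absolute constant.

Let $N_{0}$ be a norm on $\RR^{n-1}$ with $\Ex[N_{0}(Z')] = 1$, and let $M$ be any seminorm.
The norm $N := \max\{N_{0}, M\}$ satisfies $(N - 1)^{2} \leq (N_{0} - 1)^{2} + (M - 1)_{+}^{2}$.
Therefore
\begin{align}\label{eq:Q}
Q(Z) \geq \frac{\Va[M(Z')]}{\Va[N_{0}(Z')] + \Ex[(M(Z') - 1)_{+}^{2}]}.
\end{align}
Suppose that $f$ is log-concave and $n \geq 3$.
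Let $r := 2 \log n$, let $S := \ip{\theta}{Z'}$ with $\theta \neq 0$, and take $M(z') := |\ip{\theta}{z'}| / (e \|S\|_{r})$.
Since $r \geq 2$, we have $\Ex[(M(Z') - 1)_{+}^{2}] \leq \Ex[M(Z')^{r}] = n^{-2}$.
The variable $S$ has an even log-concave density, so \eqref{eq:star} in dimension one gives $\Va[|S|] \geq \|S\|_{2}^{2} / 4$.
Thus \eqref{eq:Q} yields
\begin{align}\label{eq:QS}
Q(Z) \geq \frac{1}{4 e^{2}} \cdot \frac{\|S\|_{2}^{2}}{\|S\|_{r}^{2}} \cdot \frac{1}{\Va[N_{0}(Z')] + n^{-2}}, \qquad r = 2 \log n.
\end{align}

\begin{proof}[Proof of Theorem~$\ref{thm:logconcave}$]
We may assume that the covariance matrix of $Z$ is the identity.
Then $Z'$ is a log-concave vector in $\RR^{d}$, $d := n - 1$, with mean zero and identity covariance.
For every such vector, \cite[Corollary~1.3]{KL} states that
$$
\Pb\left( \bigl| |Z'| - \sqrt{d} \bigr| \geq t \right) \leq K \exp(- \sqrt{t} / K) \qquad (t > 0)
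$$
with an absolute constant $K$.
Integrating, we get $\bigl\| |Z'| - \sqrt{d} \bigr\|_{s} \lesssim s^{2}$ for $s \geq 1$.
For large $n$, it follows that $\bigl\| |Z'| \bigr\|_{r} \leq 2 \sqrt{d}$, and that $N_{0}(z') := |z'| / \Ex[|Z'|]$ has $\Va[N_{0}(Z')] \lesssim 1/n$.

Let $\Xi$ be a standard Gaussian vector in $\RR^{d}$, and let $\Theta := \Xi / |\Xi|$.
As $\Theta$ and $|\Xi|$ are independent, for $x \in \RR^{d}$ we have
$$
\|\ip{\Theta}{x}\|_{r} = \frac{|x| \, \|\Xi_{1}\|_{r}}{\bigl\| |\Xi| \bigr\|_{r}} \leq |x| \sqrt{\frac{r}{d}}.
$$
By Fubini's theorem, there is a unit vector $\theta$ such that $S = \ip{\theta}{Z'}$ satisfies $\|S\|_{r} \leq 2 \sqrt{r}$.
Since $\|S\|_{2} = 1$, inequality~\eqref{eq:QS} gives $Q(Z) \gtrsim n / \log n$.

For the cube, take $M(z') = |z_{1}|$ and $N(z') = |z'|_{\infty}$.
Then $\Va[M(Z')] = 1/12$.
The variable $N(Z')$ has the density $(n - 1) t^{n-2}$ on $[0, 1]$, so its variance is $(n - 1) / (n^{2} (n + 1))$.
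Hence $Q(Z) > n^{2} / 12$.
\end{proof}

For the next two proofs, let $Z$ be a positive multiple of the vector in Theorem~\ref{thm:gg}.
The standard Gaussian vector corresponds to $a = 1/2$.
The density of $Z$ is a function of $|z|_{1/a}$, so $\rho := |Z|_{1/a}$ is independent of $Z / \rho$.
Up to scale, $\rho$ has a density proportional to $t^{n-1} \exp(- t^{1/a})$.
Thus $v_{n} := \Va[\rho] / \Ex[\rho]^{2}$ satisfies
$$
\log(1 + v_{n}) = \log \frac{\Gamma(n a) \Gamma((n + 2) a)}{\Gamma((n + 1) a)^{2}} = a^{2} (\log \Gamma)''(\zeta)
$$
for some $\zeta \in (n a, (n + 2) a)$.
The number $(\log \Gamma)''(\zeta) = \sum_{j \geq 0} (\zeta + j)^{-2}$ lies between $\max\{\zeta^{-1}, \zeta^{-2}\}$ and $\zeta^{-1} + \zeta^{-2}$.
Hence
\begin{align}\label{eq:vn}
v_{n} \asymp \frac{1 + a n}{n^{2}}, \qquad \text{and} \qquad \lim_{n \to \infty} n v_{n} = a \quad \text{for fixed } a.
\end{align}

Given a loss $L$, scale it so that its maximum on the unit sphere is $1$, attained at $\theta$.
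Then $L$ is $1$-Lipschitz.
A subgradient $\xi$ at $\theta$ has $|\xi| \leq 1$ and $\ip{\xi}{\theta} = 1$, so $\xi = \theta$.
By \eqref{eq:subgrad}, we get $L(Z) \geq \ip{\theta}{Z}$.
It follows that, for every $t > 0$,
\begin{align}\label{eq:dichotomy}
\Va[L(Z)] \geq \min\left\{ v_{n} t^{2}, \ \Ex[(\ip{\theta}{Z} - t)_{+}^{2}] \right\}.
\end{align}
Indeed, if $\Ex[L(Z)] \geq t$, we use \eqref{eq:radial}.
Otherwise $\Va[L(Z)] \geq \Ex[(L(Z) - t)_{+}^{2}]$.

\begin{proof}[Proof of Theorem~$\ref{thm:gauss}$]
We may assume that $Z$ is standard.
Fix $0 < \delta < 1$.

Scale $L$ as above, and expand $g(z) := L(z + C)$ as $\sum_{j \geq 0} g_{j}$, where $g_{j}$ is its Hermite component of degree $j$.
By \eqref{eq:foc}, we have $g_{1}(z) = \ip{\Ex[\nabla g(Z)]}{z} = 0$.
Hence
$$
\Va[L(Z + C)] = \sum_{j \geq 2} \Ex[g_{j}(Z)^{2}] \leq \frac{1}{2} \sum_{j \geq 1} j \Ex[g_{j}(Z)^{2}] = \frac{1}{2} \Ex[|\nabla g(Z)|^{2}] \leq \frac{1}{2}.
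$$
Take $t^{2} = 2 (1 - \delta) \log n$ in \eqref{eq:dichotomy}.
The first entry of the minimum is $(1 - \delta + o(1)) (\log n) / n$ by \eqref{eq:vn}.
The second is at least $\Pb(Z_{1} > t + 1) = n^{-1 + \delta + o(1)}$, which is eventually larger.
Neither depends on $L$, so
$$
\limsup_{n \to \infty} \frac{R(Z) \log n}{n} \leq \frac{1}{2 (1 - \delta)}.
$$

For the lower bound, fix $k \geq 1$, put $\chi_{k} := |(Z_{1}, \ldots, Z_{k})|$, and let $t^{2} = 2 (1 + \delta) \log n$.
For $n > k$, apply \eqref{eq:Q} with
$$
N_{0}(z') = \frac{|z'|}{\Ex[|Z'|]}, \qquad M(z') = \frac{|(z_{1}, \ldots, z_{k})|}{t}.
$$
Here $\Va[M(Z')] = \Va[\chi_{k}] / t^{2}$ and $\Va[N_{0}(Z')] = v_{n-1} = (1 + o(1)) / (2 n)$.
The density of $\chi_{k}$ is proportional to $s^{k-1} e^{- s^{2}/2}$, so $\Ex[(M(Z') - 1)_{+}^{2}] = e^{- (1 + o(1)) t^{2} / 2} = o(1/n)$.
Therefore
$$
\liminf_{n \to \infty} \frac{R(Z) \log n}{n} \geq \frac{\Va[\chi_{k}]}{1 + \delta}.
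$$
By \eqref{eq:vn}, we have $\Va[\chi_{k}] = k v_{k} / (1 + v_{k}) \to 1/2$.
Letting $k \to \infty$ and $\delta \to 0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thm:gg}$]
Let $\kappa := \min\{a, 1/2\}$.
By \eqref{eq:vn}, the claim is that $R(Z) \asymp v_{n}^{-1} (\log n)^{-2 \kappa}$.
We have
$$
\Ex[|Z_{1}|^{s}] = \frac{\Gamma(1 + (s + 1) a)}{(s + 1) \Gamma(1 + a)}.
$$
From $(x/e)^{x} \leq \Gamma(1 + x) \leq (1 + x)^{x}$ for $x > 0$, together with $1/2 \leq \Gamma(1 + a) \leq 1$ and $(a/e)^{a} \geq 1/e$, we obtain
\begin{align}\label{eq:moments}
\gamma s^{a} \leq \|Z_{1}\|_{s} \leq 9 s^{a} \qquad (s \geq 1), \qquad \gamma := \frac{1}{2 e^{2}}.
\end{align}

For the lower bound, use \eqref{eq:QS} with $N_{0}$ proportional to $|z'|_{1/a}$.
Then $\Va[N_{0}(Z')] + n^{-2} = v_{n-1} + n^{-2} \asymp v_{n}$.
If $a \leq 1/2$, take $S = Z_{1}$, for which $\|S\|_{r} \leq 9 r^{a}$.
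If $a > 1/2$, take $S = (Z_{1} + \cdots + Z_{n-1}) / \sqrt{n - 1}$.
Since $\|Z_{1}\|_{s} \leq 9 s$, Bernstein's inequality for sub-exponential variables gives $\|S\|_{r} \lesssim \sqrt{r} + r / \sqrt{n - 1} \lesssim \sqrt{r}$.
In both cases $\|S\|_{2} \gtrsim 1$, so $Q(Z) \gtrsim v_{n}^{-1} (\log n)^{-2 \kappa}$.

For the upper bound, take $L$ and $\theta$ as in \eqref{eq:dichotomy}.
A log-concave distribution on $\RR$ satisfies the Poincar\'e inequality with constant at most $12$ times its variance~\cite{Bo}, and this inequality passes to products with the same constant.
Hence
\begin{align}\label{eq:poincare}
\Va[L(Z + C)] \leq 12 \Va[Z_{1}] \Ex[|\nabla L(Z + C)|^{2}] \lesssim 1.
\end{align}

Now put $S := \ip{\theta}{Z}$, and let $k \geq 1$ be an integer.
For a vector $j = (j_{1}, \ldots, j_{n})$ of non-negative integers with sum $k$, let $B_{j} := k! / \prod_{i} j_{i}!$.
This is the number of words in which the letter $i$ occurs $j_{i}$ times.
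Concatenating two such words shows that $(2k)! / \prod_{i} (2 j_{i})! \geq B_{j}^{2} \geq B_{j}^{1 + 2 \kappa}$.
Also, $\Ex[Z_{i}^{2 j_{i}}] \geq \gamma^{2 j_{i}} (j_{i}!)^{2 \kappa}$ by \eqref{eq:moments}.
Since odd moments vanish,
$$
\Ex[S^{2k}] = \sum_{j} \frac{(2k)!}{\prod_{i} (2 j_{i})!} \prod_{i} \theta_{i}^{2 j_{i}} \Ex[Z_{i}^{2 j_{i}}]
\geq \gamma^{2k} (k!)^{2 \kappa} \sum_{j} B_{j} \prod_{i} \theta_{i}^{2 j_{i}} = \gamma^{2k} (k!)^{2 \kappa}.
$$
Thus $t := \|S\|_{2k} / 4$ satisfies $t \gtrsim k^{\kappa}$.

Since $S$ is log-concave, Borell's lemma gives $\|S\|_{4k} \leq K \|S\|_{2k}$ with an absolute constant $K \geq 2$; see \cite[Section~2.4]{BGVV}.
By symmetry and the Paley--Zygmund inequality applied to $S^{2k}$,
$$
\Pb(S \geq 2 t) \geq \frac{1}{2} (1 - 4^{-k})^{2} K^{-4k} \geq \frac{1}{4} K^{-4k}.
$$
Choose $k = \lfloor (\log n) / (4 \log K) \rfloor$, which is at least $1$ for large $n$.
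Then $\Ex[(S - t)_{+}^{2}] \geq t^{2} / (4 n) \gtrsim v_{n} t^{2}$.
By \eqref{eq:dichotomy}, we get $\Va[L(Z)] \gtrsim v_{n} (\log n)^{2 \kappa}$.
Together with \eqref{eq:poincare}, this proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thm:near}$]
We have shown that $Q(Z) \gtrsim n / \log n$ for even log-concave densities with identity covariance.
We have also shown that $Q(Z) \gtrsim R(Z)$ for the cube and for the errors in Theorem~\ref{thm:gg}.
The theorem follows from $R_{\ep}(Z) \geq (\ep / 111)^{2} Q(Z)$ and the linear invariance of $R_{\ep}$.
\end{proof}

It remains to construct the losses promised in Lemma~\ref{lem:key}.

\begin{proof}[Proof of Lemma~$\ref{lem:key}$]
Scaling $M$ and $N$ together, we may assume that $\Ex[N(Z')] = 1$.
Put $v := \Va[N(Z')]$, which is positive by \eqref{eq:star}.

For the first inequality, let $t \geq 1$ and
$$
H_{t}(z) := \max\left\{ N(z'), \ M(z') + \frac{|z_{n}|}{t} \right\}, \qquad c := t^{2} e_{n}.
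$$
Note that $\bigl| |z_{n} + t^{2}| / t - t \bigr| \leq |z_{n}| / t$.
As $t \to \infty$, we therefore have
$$
H_{t}(Z) \to N(Z'), \qquad H_{t}(Z + c) - t \to M(Z').
$$
Both limits hold in $L^{2}$, since the variables are dominated by $N(Z') + |Z_{n}|$.
If $M$ is differentiable at $z'$, then for large $t$ the second entry of the maximum is strictly larger near $z + c$, and $\nabla H_{t}(z + c) = (\nabla M(z'), 1/t)$.
The functions $H_{t}$ are uniformly Lipschitz, $\nabla M$ is odd, and $Z'$ is symmetric.
Hence
$$
\Ex[\nabla H_{t}(Z + c)] \to (\Ex[\nabla M(Z')], 0) = 0.
$$
It follows that $\Va[H_{t}^{c}(Z)] \to v$ and $\Va[H_{t}^{c}(Z + c)] \to \Va[M(Z')]$.
Lemma~\ref{lem:tilt} gives the first inequality.

For the second, put $A := 36 / \ep$.
Since $3 (A + 1) \leq 111 / \ep$, it suffices to show that
\begin{align}\label{eq:goal}
\frac{\Va[M(Z')]}{v} \leq 9 (A + 1)^{2} R_{\ep}(Z).
\end{align}
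The left-hand side is at most $\Ex[N(Z')^{2}] / v = 1 + 1/v$, so \eqref{eq:goal} holds if $v > 1/A$.
Assume that $v \leq 1/A$.
This time, let
$$
h(z', s) := \max\left\{ (A + 1) N(z'), \ A N(z') + M(z') + |s|, \ \frac{A |s|}{4} \right\},
$$
and take the norm $H_{t}(z) := h(z', z_{n} / t)$ and the vector $c := 2 t e_{n}$.
Put $g(z') := h(z', 2)$.
As $t \to \infty$, we have in $L^{2}$
$$
H_{t}(Z) \to (A + 1) N(Z'), \qquad H_{t}(Z + c) = h(Z', 2 + Z_{n} / t) \to g(Z').
$$

Write $\Ex[\nabla H_{t}(Z + c)] = (u', u_{n})$.
The subgradients of $h(\cdot, s)$ at a point $z'$ are uniformly bounded, and each of their limit points as $s \to 2$ is a subgradient of $g$ at $z'$.
So they converge to $\nabla g(z')$ for almost every $z'$.
Since $g$ is even, $u' \to \Ex[\nabla g(Z')] = 0$.
Next, $|\partial_{s} h| \leq A/4$ wherever this derivative exists.
If $N(z') > 1/2$ and $s$ is close to $2$, then the third entry of the maximum is smaller than the first, and $|\partial_{s} h| \leq 1$.
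By Chebyshev's inequality,
$$
\limsup_{t \to \infty} t |u_{n}| \leq 1 + \frac{A}{4} \Pb\left( N(Z') \leq \frac{1}{2} \right) \leq 1 + A v \leq 2.
$$
Now $N$ is a norm, and $H_{t}(z) \geq \max\{ N(z'), A |z_{n}| / (4 t) \}$.
Hence, for large $t$ and all $z$,
$$
|H_{t}^{c}(z) - H_{t}(z)| \leq |\ip{u'}{z'}| + |u_{n} z_{n}| \leq \frac{9}{A} H_{t}(z) = \frac{\ep}{4} H_{t}(z).
$$
Applying the last assertion of Lemma~\ref{lem:tilt} and letting $t \to \infty$, we obtain
$$
R_{\ep}(Z) \geq \frac{\Va[g(Z')]}{(A + 1)^{2} v}.
$$

Finally, the definition of $g$ gives $0 \leq g - (A N + M + 2) \leq A |N - 1|$.
By the triangle inequality for standard deviations,
$$
\sqrt{\Va[M(Z')]} \leq \sqrt{\Va[g(Z')]} + 2 A \sqrt{v} \leq (A + 1) \sqrt{v} \left( \sqrt{R_{\ep}(Z)} + 2 \right).
$$
Since $R_{\ep}(Z) \geq 1$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
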